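# Optimal localized prediction intervals for individual treatment effects under independent gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal intervals for an individual treatment effect (ITE) are as wide as the outcome noise, even when all units resembling the query have the same effect. We determine how short an interval can be when the effect is independent of the untreated outcome given the covariates. Our localized procedure has finite-sample coverage $1-\alpha$ at the query itself. It requires the effect law and the unknown propensity score to be $\beta$-Hölder in $d$ effect modifiers, and allows any distribution of the untreated outcome. Let $\varepsilon_n=n^{-\beta/(2\beta+d)}$ and let $s$ be the standard deviation of the effect at the query. The minimax length has a floor of order $\sqrt{\varepsilon_n}$. When $\varepsilon_n^{1/k}\ll s\ll\varepsilon_n^{1/(k+2)}$ with $k$ even, it is asymptotically the largest oracle length compatible with the first $k$ moments of the effect. For $k=2$ this is $s\sqrt{2/\alpha}$. The procedure attains all these constants, and they cannot be improved even if the untreated outcome has a known Gaussian law. Under a stronger Wasserstein condition, matched pairs lower the floor to $\max\{n^{-\beta/(4\beta+d)},n^{-2\beta/(4\beta+3d)}\}$, which is also optimal.

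**Keywords:** individual treatment effect, localized calibration, pointwise coverage, deconvolution, moment problem, minimax length.

## 1. Introduction

An interval for the conditional average treatment effect (CATE) shrinks as data accumulate. An interval for the effect $\tau_q=Y_q(1)-Y_q(0)$ of one unit should ideally shrink to the spread of the effects among comparable units. Conformal ITE intervals do not. Delbianco and Tohmé (2026) calibrate each potential outcome near the query and combine the two intervals by Bonferroni's inequality. The resulting length is governed by the outcome noise, and in their main simulation the coverage is 0.993 at nominal level 0.90. Moreover, their kernel selects units with similar *effects*, whereas their localization error requires similar *outcome residuals*.

This paper asks for intervals whose length and localization error are both governed by the effect. Some restriction on the joint law of the potential outcomes is unavoidable. If both arms are $N(0,\sigma_0^2)$, no sample distinguishes $Y(1)=Y(0)$ from $Y(1)=-Y(0)$, and the second law needs a 90% interval of length $6.58\sigma_0$. We adopt the independent-gains restriction of Heckman, Smith and Clements (1997) and leave the distribution of the untreated outcome, which we call the baseline, unrestricted.

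Table 1 gives the answer. Here $\varepsilon_n$ is the pointwise estimation rate of the CATE, and the effect at the query is a constant plus $s\xi$, where $\xi\sim G$ has unit variance.

**Table 1.** Minimax length of an interval that covers the query.

| Effect heterogeneity | Length |
|---|---|
| $s\lesssim\varepsilon_n^{1/2}$ | of order $\varepsilon_n^{1/2}$ |
| $\varepsilon_n^{1/2}\ll s\ll\varepsilon_n^{1/4}$ | $\sim s\sqrt{2/\alpha}$ |
| $\varepsilon_n^{1/k}\ll s\ll\varepsilon_n^{1/(k+2)}$, $k$ even | $\sim s\,\lambda_k(G,\alpha)$, defined in (3.2) |
| $s$ fixed, baseline with an exponential moment | the length for a known effect law |

We make four contributions.

1. A finite-sample pointwise guarantee based on a localization error for the effect. The baseline may be discrete, heavy tailed or discontinuous in the covariates, and no propensity model is fitted (Theorem 1).
2. The minimax lengths of Table 1, with exact constants above the floor. Ignorance of the baseline law costs nothing in these constants (Theorem 2).
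3. Convergence to the oracle length for every fixed effect law (Theorem 3).
4. A matched-pair variant with a faster rate under stronger smoothness, and a matching lower bound. The exponent changes form at $d=4\beta$ (Theorem 4).

**Table 2.** Origin of the ingredients.

| Component | Source | Status here |
|---|---|---|
| Fixed query, neighborhood in the effect modifiers, localization error | Delbianco and Tohmé (2026) | Error redefined for the effect |
| Independent gains | Heckman et al. (1997) | Assumed given the covariates |
| Confidence set for a mixing law | Ignatiadis and Wager (2022) | Localized, with unknown noise law |
| Concentration–variance inequality | Lévy; see Foley et al. (1990) | Evaluates $\lambda_2$ |
| Moment matching; close pairs | Wu and Yang (2020); Shen et al. (2020) | Proof ideas, with new constructions |
| Minimax lengths and procedures attaining them | — | New |

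Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 treat the two procedures, and Section 6 discusses limitations. The Appendix contains the proofs.

## 2. Related work

### 2.1 Prediction intervals for ITEs

Lei and Candès (2021) and Alaa et al. (2023) study marginal coverage, with intervals built from outcome or pseudo-outcome residuals. Zhang and Richardson (2025) describe the limits imposed by an unrestricted coupling of the potential outcomes. Tao et al. (2026) show that ignorability and overlap alone do not permit nontrivial distribution-free intervals.

Closest in purpose is Bodik, Huang and Yu (2025), who shorten ITE intervals by bounding the cross-world correlation. Their optimality result is for Gaussian laws, and their coverage results at intermediate correlations assume ellipticity. We impose no shape on either distribution, and our lower bounds include the cost of learning the effect law.

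### 2.2 Localized conformal prediction

Localized calibration was developed by Guan (2023) and Hore and Barber (2025). Exact pointwise coverage requires assumptions (Barber et al., 2021). Under smoothness, Conrad et al. (2026) and Min et al. (2026) bound conditional coverage errors for an observed response, the former at rate $\varepsilon_n$ up to logarithms. Our response is never observed, which is why roots of $\varepsilon_n$ appear.

### 2.3 Deconvolution and moment methods

Under independent gains, the treated law is the baseline law convolved with the effect law. Deconvolution with an estimated error law is studied by Neumann (1997), Dattner et al. (2016) and Kato and Sasaki (2018). They assume a smooth target and impose conditions on the characteristic function of the error. Our coverage guarantee needs neither.

Fractional powers of the estimation error are familiar from finite mixtures (Chen, 1995; Heinrich and Kahn, 2018; Wu and Yang, 2020). Armstrong et al. (2022) calibrate intervals against a class of priors with prescribed moments. Here the moment class emerges as the exact limit of what the data can establish. Rates governed by close pairs occur in Shen et al. (2020) and Kennedy et al. (2024).

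## 3. Setup and targets

### 3.1 Potential outcomes and the query

The calibration units $(X_i,T_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d., and we observe $(X_i,T_i,Y_i(T_i))$. Write $\tau=Y(1)-Y(0)$. The effect modifiers $Z\in\mathbb R^d$ are a given function of $X$, whose dimension is unrestricted. On $\mathbb R^d$, $|\cdot|$ is the maximum norm.

Let $\widehat\mu_0$ be any function fitted on a separate training fold, on which we condition. Set $R(t)=Y(t)-\widehat\mu_0(X)$ and $R_i=R_i(T_i)$. Thus $R(1)=R(0)+\tau$.

The query has covariates $x_q$ and modifiers $z_q$. Its effect $\tau_q$ is independent of the sample and has law $\nu_q=\mathcal L(\tau\mid X=x_q)$.

**Assumption 1 (Unconfoundedness and overlap).** $(Y(0),Y(1))\perp T\mid X$, and $e(X)=\mathbb P(T=1\mid X)\in[\eta,1-\eta]$ for some $\eta\in(0,1/2]$.

**Assumption 2 (Independent gains).** $\mathcal L(\tau\mid X,Y(0))=\nu_Z$ for a family of laws $(\nu_z)$, and $\nu_q=\nu_{z_q}$.

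**Assumption 3 (Smoothness of order $p$).** The propensity score is a function of $Z$. For given $\beta\in(0,1]$ and $L>0$,
$$W_p(\nu_z,\nu_{z'})\le L|z-z'|^\beta,\qquad |e(z)-e(z')|\le L|z-z'|^\beta ,$$
where $W_p$ is the Wasserstein distance.

The last assumption is used for length and never for coverage.

**Assumption 4 (Local information).** $Z$ has a density at least $c_0>0$ on $\{|z-z_q|\le1\}$, and $\mathbb P(|R(0)|\le\sigma\mid Z=z)\ge3/4$ for some $\sigma>0$ and all $z$.

Let $\mathcal P_p$ be the class defined by Assumptions 1–3, and let $\mathcal Q_p\subset\mathcal P_p$ add Assumption 4. Neither class requires $\widehat\mu_0$ to be consistent.

### 3.2 What optimal length means for a query

Fix $\alpha\in(0,1/2)$. A possibly randomized interval $C$ is *valid* on a class if $\mathbb P(\tau_q\in C)\ge1-\alpha$ throughout the class. As in conformal prediction, this probability includes the sample. Define
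$$Q_\nu(\lambda)=\max_c\nu([c-\lambda/2,c+\lambda/2]),\qquad \ell_\alpha(\nu)=\min\{\lambda\ge0:Q_\nu(\lambda)\ge1-\alpha\}.$$
We call $\ell_\alpha(\nu_q)$ the oracle length. Every procedure satisfies
$$\mathbb P(\tau_q\in C)\le Q_{\nu_q}(\lambda)+\mathbb P(|C|>\lambda).\tag{3.1}$$
We compare valid procedures by the length they stay below with high probability, in the worst case over the class with $\nu_q$ given.

Let $k\ge2$ be even and let $G$ have finite moments $m_1(G),\dots,m_k(G)$. Set
$$\mathcal M_k(G)=\{G':m_l(G')=m_l(G)\text{ for }l<k,\ m_k(G')\le m_k(G)\},$$
$$\lambda_k(G,\alpha)=\sup_{G'\in\mathcal M_k(G)}\ell_\alpha(G').\tag{3.2}$$
Both $\ell_\alpha$ and $\lambda_k$ are monotone in $\alpha$. Their left limits, indicated by $\alpha-$, therefore equal their values at all but countably many levels.

## 4. Localized inference for the effect

### 4.1 The procedure

Choose a bandwidth $h$, an error allowance $\bar\varepsilon$ and $\delta\in(0,\alpha)$. Let $\|\cdot\|$ be the norm of $L^2(w)$, where
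$$w(d\omega)=\frac2\pi(1+\omega^2)^{-2}\,d\omega .$$
This probability measure has second moment one. Write $\varphi_\nu$ for the characteristic function of $\nu$, and put $c_\delta=2+\sqrt{2\log(2/\delta)}$.

(i) *Localization.* Keep the units in $\mathcal B=\{|Z-z_q|\le h\}$. Let $N_t$ be their number in arm $t$, and $\widehat\varphi_t$ the empirical characteristic function of their residuals.

(ii) *Compatible effect laws.* Form the convex set of probability laws
$$\mathcal N=\{\nu:\|\widehat\varphi_1-\widehat\varphi_0\varphi_\nu\|\le\rho\},\qquad \rho=\bar\varepsilon+c_\delta(N_0^{-1/2}+N_1^{-1/2}).$$

(iii) *Length.* Set $\widehat\lambda=\sup_{\nu\in\mathcal N}\ell_{\alpha-\delta}(\nu)$.

(iv) *Center.* Choose a law $\Pi$ such that
$$\int\nu([c-\widehat\lambda/2,c+\widehat\lambda/2])\,\Pi(dc)\ge1-\alpha+\delta\quad\text{for all }\nu\in\mathcal N.$$
Lemma 1 shows that one exists. Draw $c\sim\Pi$ and report $\widehat C=[c-\widehat\lambda/2,c+\widehat\lambda/2]$.

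Report $\mathbb R$ if an arm is empty, $\mathcal N$ is empty or $\widehat\lambda=\infty$. In both of our procedures, residuals are first rounded to the nearest multiple of $1/n$. There are then countably many inputs to steps (iii) and (iv), so every choice is measurable.

### 4.2 Localization error and guarantees

Define the *effect localization error*
$$\varepsilon(h)=\mathbb E\big[W_1(\mathcal L(\tau\mid X,Y(0)),\nu_q)\mid\mathcal B,T=1\big]+2\,\mathrm{TV}\big(\mathcal L(R(0)\mid\mathcal B,T=1),\mathcal L(R(0)\mid\mathcal B,T=0)\big).$$
The second term vanishes under complete randomization, however the baseline varies across the neighborhood.

**Theorem 1 (Pointwise coverage).** *Under Assumption 1, if $\varepsilon(h)\le\bar\varepsilon$, then $\mathbb P(\tau_q\in\widehat C)\ge1-\alpha$ for every $n$.*

**Proposition 1 (Hölder bound).** *On $\mathcal P_1$, $\varepsilon(h)\le L(1+2/\eta)h^\beta$.*

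### 4.3 Optimal length

Take $h=n^{-1/(2\beta+d)}$, $\varepsilon_n=h^\beta$ and $\bar\varepsilon=L(1+2/\eta)\varepsilon_n$. Then $\widehat C$ is valid on $\mathcal P_1$.

**Theorem 2 (Minimax length).**

*(i) (The floor.) Fix $\delta$. There are $s_0,C_1,c_1>0$ such that, uniformly over $\mathcal Q_1$ with $s^2=\mathrm{Var}(\nu_q)\le s_0^2$,*
$$\mathbb P\big(|\widehat C|\le C_1(s+\sqrt{\varepsilon_n})\big)\ge1-\delta-o(1).$$
*Conversely, for large $n$ and every law $\nu$, there is a distribution in $\mathcal Q_1$ with $\nu_q=\nu$ under which every $C$ valid on $\mathcal Q_1$ satisfies*
$$\mathbb P(|C|>c_1\sqrt{\varepsilon_n})\ge(1-2\alpha)/4.$$

*For the remaining parts, let $k\ge2$ be even, let $\xi\sim G$ have a finite $k$th moment, and let $\nu^{(n)}=\mathcal L(\theta_n+s_n\xi)$ with $0<s_n\to0$.*

*(ii) (Attainment.) Suppose $\delta=\delta_n\to0$ and $c_{\delta_n}\varepsilon_n/s_n^k\to0$. For every $\lambda>\lambda_k(G,\alpha-)$,*
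$$\sup_{\mathcal Q_1:\ \nu_q=\nu^{(n)}}\mathbb P(|\widehat C|>\lambda s_n)\to0.$$

*(iii) (Optimality.) Suppose $G$ has infinite support and $s_n^{k+2}/\varepsilon_n\to0$. For every $0\le\lambda<\lambda_k(G,\alpha)$ and every sequence $C_n$ valid on $\mathcal Q_1$,*
$$\liminf_n\sup_{\mathcal Q_1:\ \nu_q=\nu^{(n)}}\mathbb P(|C_n|>\lambda s_n)>0.$$

*The lower bounds hold within balanced randomized experiments with uniform $Z$ and a known Gaussian baseline.*

A sequence $\delta_n$ as in (ii) exists whenever $s_n^k/\varepsilon_n\to\infty$. The single choice $\delta_n=1/n$ serves every scale $s_n=\varepsilon_n^{a}$ with $1/(k+2)<a<1/k$, for all $k$ at once. The procedure needs no knowledge of $k$, $s_n$, $\theta_n$ or $G$.

**Corollary 1 (The constants).** *If $G$ has unit variance, then $\lambda_2(G,\alpha)=\sqrt{2/\alpha}$. If $G$ is determined by its moments and $\ell_{\alpha-}(G)=\ell_\alpha(G)$, then $\lambda_k(G,\alpha)\downarrow\ell_\alpha(G)$ as $k\to\infty$.*

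At $\alpha=0.1$ the first constant is $4.47$. Chebyshev's interval has constant $6.32$, and the Gaussian oracle has $3.29$. In this range of $s$, the Gaussian length is unattainable in the minimax sense even when $\nu_q$ is Gaussian.

**Theorem 3 (Oracle length).** *Fix a distribution in $\mathcal Q_1$ with $\sup_z\mathbb E[e^{\gamma|R(0)|}\mid Z=z]<\infty$ for some $\gamma>0$, and take $\delta=1/n$. Then $\mathbb P(|\widehat C|>\lambda)\to0$ for every $\lambda>\ell_{\alpha-}(\nu_q)$.*

By (3.1), no valid procedure has this property for any $\lambda<\ell_\alpha(\nu_q)$.

**Remark 1 (Departures from independence).** Theorem 1 does not use Assumption 2, so $\bar\varepsilon$ can also serve as a sensitivity parameter. A square-root price for it is unavoidable. Let $Y(0)$ and $\xi$ be independent standard normal variables, and let $Y(1)=(1-\epsilon)Y(0)+\sqrt{2\epsilon-\epsilon^2}\,\xi$. In a randomized experiment the localization error is at most $2\epsilon$ and $\tau\sim N(0,2\epsilon)$. Yet the data have the same law as under $\tau=0$.

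**Remark 2 (Known propensity scores).** A known $e(X)$ need not be smooth or depend only on $Z$. Keeping treated units with probability $\eta/e(X)$ and controls with probability $\eta/(1-e(X))$ produces a balanced experiment on the same population.

**Remark 3 (In-sample queries).** Under Assumption 2, a held-out control has effect law $\nu_q$ given its observed outcome. Its coverage is therefore also conditional on that outcome.

## 5. Calibrating matched pairs

The class $\mathcal P_1$ allows a few neighbors of the query to have very large effects, and the lower bounds above exploit this. The class $\mathcal P_2$ controls such units more tightly. It still allows all location-scale effect laws with Hölder coefficients and finite variance. On this class the floor can be lowered by comparing units in pairs, which limits the bias from correlation between baseline and effect across the neighborhood.

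Assume $e\equiv1/2$ in this section, and set
$$r_n=\max\big\{n^{-\beta/(4\beta+d)},\,n^{-2\beta/(4\beta+3d)}\big\},\qquad h=r_n^{1/\beta},\qquad b=\min\{r_n^{2/\beta},n^{-1/d}\}.$$
Divide $\{|z-z_q|\le h\}$ into congruent cubes with side in $[b/2,b]$. From each cell containing at least two units, take the first two, $(i,i')$. With $N$ such pairs, define
$$\widehat A(\omega)=\frac4N\sum T_i(1-T_{i'})e^{\mathrm i\omega(R_i-R_{i'})},\qquad \widehat B(\omega)=\frac4N\sum(1-T_i)(1-T_{i'})\cos\omega(R_i-R_{i'}),$$
$$\widehat D(\theta)=\int\{\widehat B-\mathrm{Re}(e^{-\mathrm i\omega\theta}\widehat A)\}\,dw,\qquad H_{\nu,\theta}(\omega)=\int\{1-\cos\omega(u-\theta)\}\,\nu(du).$$
Put $\rho'=4c_\delta N^{-1/2}+Lb^\beta$ and
$$\mathcal N'=\Big\{\nu:\int\widehat B\,H_{\nu,\theta}\,dw\le2\widehat D(\theta)+L^2h^{2\beta}+6\rho'\ \text{ for all }\theta\in\mathbb R\Big\}.$$
Steps (iii) and (iv), applied to this convex set, give the interval $\widehat C'$. If $N=0$, report $\mathbb R$.

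**Theorem 4 (Minimax floor under $W_2$ smoothness).** *Restrict all classes to $e\equiv1/2$ and fix $\delta$. There are $s_0,C_2,c_2>0$ with the following properties.*

*(i) $\widehat C'$ is valid on $\mathcal P_2$ for every $n$. Uniformly over $\mathcal Q_2$ with $s^2=\mathrm{Var}(\nu_q)\le s_0^2$,*
$$\mathbb P\big(|\widehat C'|\le C_2(s+r_n)\big)\ge1-\delta-o(1).$$

*(ii) For every $C$ valid on $\mathcal Q_2$, some distribution in $\mathcal Q_2$ under which $\tau$ is a function of $Z$ has*
$$\mathbb P(|C|>c_2r_n)\ge(1-2\alpha)/4 .$$

The first term of $r_n$ dominates exactly when $d\le4\beta$. For three Lipschitz effect modifiers, the floor falls from $n^{-1/10}$ to $n^{-1/7}$, while the CATE rate is $n^{-1/5}$.

## 6. Discussion

Under independent gains, an interval for one unit can be calibrated at the scale of the effect without a model for the baseline. The data resolve the effect law two moments at a time, and at each stage the optimal length is that of the least concentrated law with the resolved moments.

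The main limitation is Assumption 2, which the data cannot confirm. In the simulations of Delbianco and Tohmé (2026), the ITE contains a difference of outcome errors that violates it. There our method targets the systematic part of the effect, $\tau(X)+\sigma_\tau(X)\xi$ in their notation. Exact coverage also requires a bound on the localization error.

The finite-sample constants have not been optimized, and we report no numerical study. We have not determined the constants at the transitions $s^k\asymp\varepsilon_n$, or the higher transitions under $W_2$ smoothness.

## Appendix: Proofs

Constants $c,C$ may change between occurrences and do not depend on $n$.

### A.1 Coverage

**Lemma 1.** *Let $\gamma<1/2$, and let $\mathcal N$ be a nonempty convex set of laws with $Q_\nu(\lambda)\ge1-\gamma$ for all $\nu\in\mathcal N$. Write $I_c=[c-\lambda/2,c+\lambda/2]$. There is a law $\Pi$ with $\int\nu(I_c)\,\Pi(dc)\ge1-\gamma$ for all $\nu\in\mathcal N$.*

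*Proof.* Let $\Gamma$ be the set of $c$ such that $\nu(I_c)\ge1-\gamma$ for some $\nu\in\mathcal N$. Suppose $\Gamma$ is unbounded. Choose $M$ of its points more than $2\lambda$ apart, and average the corresponding laws. An interval of length $\lambda$ meets at most one of the $M$ intervals, so its mass under the average is at most $\gamma+1/M$. For large $M$ this is below $1-\gamma$, contradicting convexity. Hence $\overline\Gamma$ is compact.

We use the minimax theorem of Fan (1953). If a function on a product of convex sets is affine in each argument, and upper semicontinuous in a first argument that ranges over a compact Hausdorff set, then $\max\inf=\inf\max$. Since $c\mapsto\nu(I_c)$ is upper semicontinuous, this applies to laws $\Pi$ on $\overline\Gamma$ with the weak topology. It gives
$$\max_\Pi\inf_{\nu\in\mathcal N}\int\nu(I_c)\,\Pi(dc)=\inf_{\nu\in\mathcal N}\max_{c\in\overline\Gamma}\nu(I_c)\ge1-\gamma.\qquad\square$$

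We also use a standard concentration bound (cf. Gretton et al., 2012). The average of $N$ independent Hilbert-space elements of norm at most one is within
$$\{1+\sqrt{2\log(2/\delta)}\}/\sqrt N\tag{A.1}$$
of its mean with probability at least $1-\delta/2$. Indeed, the expected distance is at most $N^{-1/2}$, and McDiarmid's inequality applies with differences $2/N$.

**Proof of Theorem 1.** Let $\varphi_t$ be the characteristic function of $R(t)$ given $(\mathcal B,T=t)$. By unconfoundedness,
$$\varphi_1(\omega)=\mathbb E\big[e^{\mathrm i\omega R(0)}\varphi_{\mathcal L(\tau\mid X,Y(0))}(\omega)\mid\mathcal B,T=1\big].$$
Replace the conditional effect law by $\nu_q$, using $|\varphi_\nu(\omega)-\varphi_{\nu'}(\omega)|\le|\omega|W_1(\nu,\nu')$. Then replace the law of $R(0)$ among treated units by its law among controls. This gives $\|\varphi_1-\varphi_0\varphi_{\nu_q}\|\le\varepsilon(h)$.

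Apply (A.1) conditionally on the treatments and on membership in $\mathcal B$. Rounding adds at most $1/n$ in norm. The event
$$\mathcal E=\{\|\widehat\varphi_t-\varphi_t\|\le c_\delta N_t^{-1/2},\ t=0,1\}$$
thus has conditional probability at least $1-\delta$ when both arms are nonempty. On $\mathcal E$ we have $\nu_q\in\mathcal N$. Coverage is therefore at least $(1-\delta)(1-\alpha+\delta)\ge1-\alpha$. $\square$

**Proof of Proposition 1.** The first term of $\varepsilon(h)$ is at most $Lh^\beta$. By unconfoundedness, the second is at most twice the total variation distance between the covariate laws of the two arms in $\mathcal B$. With $\bar e=\mathbb E[e\mid\mathcal B]$, this bound equals
$$\frac{\mathbb E[|e-\bar e|\mid\mathcal B]}{\bar e(1-\bar e)}\le\frac{2Lh^\beta}{\eta}.\qquad\square$$

### A.2 Upper bounds on length

Let $g(u)=1-(\sin u)/u=\int_0^1(1-\cos vu)\,dv$. Then
$$\min(u^2,1)/7\le g(u)\le u^2/6,\qquad g'(u)^2\le2g(u)/3,$$
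the last by the Cauchy–Schwarz inequality. Markov's inequality gives
$$\int g\Big(\frac{u-\theta}\sigma\Big)\nu(du)\le v\le\frac\gamma7\quad\Longrightarrow\quad\ell_\gamma(\nu)\le2\sigma\sqrt{7v/\gamma}.\tag{A.2}$$
The portmanteau theorem, applied to an open enlargement of an oracle interval, gives
$$G_n\Rightarrow G',\ \ \alpha_n\to\alpha\quad\Longrightarrow\quad\limsup_n\ell_{\alpha_n}(G_n)\le\ell_{\alpha-}(G').\tag{A.3}$$

On $\mathcal Q_1$, both $N_t$ exceed $cnh^d$ with probability tending uniformly to one, and then $\rho\le Cc_\delta\varepsilon_n$. We work on the intersection of this event with $\mathcal E$. Every $\nu\in\mathcal N$ satisfies $\|\widehat\varphi_0(\varphi_\nu-\varphi_{\nu_q})\|\le2\rho$, and hence
$$\|\varphi_0(\varphi_\nu-\varphi_{\nu_q})\|\le4\rho\le Cc_\delta\varepsilon_n.\tag{A.4}$$

For $|\omega|\le1/\sigma$, Assumption 4 gives $\mathrm{Re}\,\varphi_0(\omega)\ge\frac34\cos1-\frac14>\frac18$. Let $f$ be a constant plus $\int_{-1/\sigma}^{1/\sigma}e^{\mathrm i\omega u}F(\omega)\,d\omega$, with $F\in L^2$. Then (A.4) and the Cauchy–Schwarz inequality imply
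$$\Big|\int f\,d(\nu-\nu_q)\Big|\le C_f\,c_\delta\varepsilon_n.\tag{A.5}$$

**Proof of the upper bound in Theorem 2(i).** Let $\theta$ be the mean of $\nu_q$. By (A.5), every $\nu\in\mathcal N$ has
$$\int g((u-\theta)/\sigma)\,\nu(du)\le s^2/(6\sigma^2)+C\varepsilon_n,$$
with $C$ independent of $\theta$. For small $s_0$ and large $n$, apply (A.2) with $\gamma=\alpha-\delta$. $\square$

**Proof of Theorem 2(ii).** Inequality (A.4) is invariant under a common translation of $\nu$ and $\nu_q$, so take $\theta_n=0$. Consider any deterministic sequence $\nu_n$ satisfying (A.5) with $\nu_q=\nu^{(n)}$, and let $G_n$ be its image under $u\mapsto u/s_n$. It suffices to prove that $\limsup\ell_{\alpha-\delta_n}(G_n)\le\lambda_k(G,\alpha-)$.

With $a=1/(k\sigma)$, define
$$p_2(u)=6g(au)/a^2,\qquad p_1=p_2'/2,\qquad p_{2l}=p_2^l,\qquad p_{2l+1}=p_2^lp_1 .$$
For $l\le k$, the function $p_l$ is a constant plus a square-integrable function with spectrum in $[-ka,ka]$, so (A.5) applies to it. Also $|p_l(u)|\le p_2(u)^{l/2}\le|u|^l$.

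The functions $q_{l,n}(v)=p_l(s_nv)/s_n^l$ converge locally uniformly to $v^l$. Dominated convergence under $G$, together with (A.5), yields
$$\int q_{l,n}\,dG_n\to m_l(G),\qquad1\le l\le k.$$
Since $q_{2,n}(v)\ge\frac67\min\{v^2,(as_n)^{-2}\}$, the sequence $G_n$ is tight. Let $G'$ be a subsequential limit.

For $l<k$, the bound $|q_{l,n}|^{k/l}\le q_{k,n}$ gives uniform integrability, so $m_l(G')=m_l(G)$. Fatou's lemma gives $m_k(G')\le m_k(G)$. Thus every subsequential limit lies in $\mathcal M_k(G)$, and (A.3) completes the proof. $\square$

**Proof of Theorem 3.** Let $\nu_n$ be any sequence satisfying (A.4), where $\varphi_0=\varphi_{0,n}$ depends on the neighborhood. The corresponding baseline laws have uniformly bounded exponential moments. Every subsequence therefore has a further subsequence along which $\varphi_{0,n}$ converges pointwise to a real-analytic characteristic function $\varphi$. The zeros of $\varphi$ are isolated.

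Along this subsequence $\|\varphi(\varphi_{\nu_n}-\varphi_{\nu_q})\|\to0$. Hence $\varphi_{\nu_n}\to\varphi_{\nu_q}$ in $w$-measure and, by boundedness, in $L^2(w)$. Fourier inversion gives $\int f\,d\nu_n\to\int f\,d\nu_q$ for every smooth compactly supported $f$. Thus $\nu_n\Rightarrow\nu_q$, and (A.3) applies. $\square$

**Proof of Corollary 1.** Center $G$ at zero, and draw $c$ from the triangular law on $[-\lambda/2,\lambda/2]$. For every $u$, the probability that $|u-c|>\lambda/2$ is at most $2u^2/\lambda^2$. Hence $Q_{G'}(\lambda)\ge1-2/\lambda^2$ on $\mathcal M_2(G)$.

Conversely, for $\alpha<\gamma<1/2$, put mass $\gamma$ at each of $\pm(2\gamma)^{-1/2}$ and the rest at zero. This law has unit variance and oracle length $\sqrt{2/\gamma}$. Let $\gamma\downarrow\alpha$.

Finally, the sets $\mathcal M_k(G)$ decrease and contain $G$. If $G$ is determined by its moments, any sequence $G_k\in\mathcal M_k(G)$ converges weakly to $G$. Apply (A.3). $\square$

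### A.3 Lower bounds in Theorem 2

In all lower bounds, $X=Z$ is uniform on $\{|z-z_q|\le1\}$, $e\equiv1/2$ and $\widehat\mu_0=0$.

**Lemma 2.** *Let $G$ have a finite mean and let $j\ge2$. Let $G'=G+D$ be a probability law, where $D$ is a compactly supported signed measure whose moments of orders $0,\dots,j-1$ vanish. If $s$ and $\zeta=s^j/\varepsilon_n$ are small enough, there are $P,P'\in\mathcal Q_1$ with the same Gaussian baseline such that:*

- *their effect laws at the query are $G$ and $G'$ scaled by $s$;*
- *their sample laws are within $C\zeta$ in total variation.*

*Proof.* Let $\nu,\nu',\Delta$ be the images of $G,G',D$ under $u\mapsto su$. For small $s$, $\Delta$ is supported in $[-1,1]$. The baseline is $N(0,\sigma^2/4)$, with density $\phi$, independently of $Z$. We hide $\Delta$ away from the query by adding small masses to the effect laws.

*Construction.* Choose an integer $M$ with $2M\beta>jd$. Let $K$ be a smooth function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,M-1$. For $i\ge0$, set $K_i(u)=2^iK(2^iu)$ and $A_i=\Delta*K_i$. Each $A_i$ has integral zero and support in $[-2,2]$. Taylor's formula gives
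$$\|A_i\|_{L^1}\le Cs^j\|K_i^{(j)}\|_{L^1}\le Cs^j2^{ij}.$$

Define $A(y)$ for $y\ge0$ by linear interpolation between $A(0)=0$ and $A(\varepsilon_n2^{ij})=A_i$. This map is $C\zeta$-Lipschitz into $L^1$. Put $A_z=A(\min\{|z-z_q|,1\}^\beta)$, let $v_z$ be the common mass of its positive and negative parts, and set
$$\nu_z=\frac{\nu+A_z^+}{1+v_z},\qquad\nu_z'=\frac{\nu'+A_z^-}{1+v_z}.$$
These laws equal $\nu$ and $\nu'$ at $z_q$, and $\nu_z'-\nu_z=(\Delta-A_z)/(1+v_z)$.

*Smoothness.* Integrating a 1-Lipschitz function that vanishes at zero shows that
$$W_1(\nu_z,\nu_{z'})\le C\|A_z-A_{z'}\|_{L^1}\le C\zeta|z-z'|^\beta .$$
The same holds for $(\nu_z')$. Both models therefore lie in $\mathcal Q_1$ for small $\zeta$.

*Divergence.* Taylor's formula, applied to $\Delta$ and to $K_i$, gives
$$|\phi*\Delta|(y)\le Cs^j\sup_{|u|\le1}|\phi^{(j)}(y-u)|,\qquad|\phi*(\Delta-A_i)|(y)\le Cs^j2^{-iM}\sup_{|u|\le2}|\phi^{(j+M)}(y-u)|.$$
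Also $\phi*\nu_z(y)\ge c\inf_{|u|\le1}\phi(y-u)$. The square of either supremum, divided by this infimum, is integrable in $y$. Consequently
$$\chi^2(\phi*\nu_z',\phi*\nu_z)\le Cs^{2j}\min\big\{1,(\varepsilon_n/|z-z_q|^\beta)^{2M/j}\big\}.$$
Since $2M\beta/j>d$, the integral over $z$ is at most $Cs^{2j}\varepsilon_n^{d/\beta}$. The Kullback–Leibler divergence between the samples is thus at most $C\zeta^2n\varepsilon_n^{2+d/\beta}=C\zeta^2$. Pinsker's inequality finishes the proof. $\square$

Applying (3.1) under $P'$ shows that every valid interval $C_n$ satisfies
$$P(|C_n|>\lambda s)\ge1-\alpha-Q_{G'}(\lambda)-C\zeta.\tag{A.6}$$

**Proof of the lower bound in Theorem 2(i).** Let $G$ be the point mass at zero and $G'$ the uniform law on $\{-1,1\}$. Take $j=2$, $\lambda=1$ and $s=\sqrt{\zeta\varepsilon_n}$, with $\zeta$ a small constant. Since $Q_{G'}(1)=1/2$, (A.6) proves the claim when $\nu$ is the point mass at zero.

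For general $\nu$, convolve every effect law in both models with $\nu$. This increases neither Wasserstein distances, nor the distance between the samples, nor concentration functions. $\square$

**Lemma 3.** *Let $k$ be even, and let $G$ have infinite support and a finite $k$th moment. Every $G_1\in\mathcal M_k(G)$ is a total variation limit of probability laws $G+D$, where $D$ has compact support and vanishing moments of orders $0,\dots,k+1$.*

*Proof.* Choose a compact interval $J$ whose interior contains at least $k+2$ support points of $G$. The Gram matrix of $1,u,\dots,u^{k+1}$ under $G|_J$ is invertible. Thus, for every vector $(v_0,\dots,v_{k+1})$, there is a polynomial $q$ with
$$\int_Ju^lq\,dG=v_l\quad(0\le l\le k+1),\qquad\sup_J|q|\le C_0\max_l|v_l|.$$

Fix $\gamma\in(0,1)$ and $0<\gamma'\le\gamma$ with $3C_0\gamma'\le\gamma$. Restrict $G$ and $G_1$ to a compact interval containing $J$, so large that each loses at most $\gamma'$ of the integral of $1+u^k$. Call the restrictions $\widetilde G$ and $\widetilde G_1$, and put $E=\widetilde G_1-\widetilde G$. Then $|m_l(E)|\le2\gamma'$ for $l<k$, and $m_k(E)\le\gamma'$.

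Add to $E$ atoms at $\pm u_0$ with masses
$$\frac{3\gamma'-m_k(E)\mp m_{k+1}(E)/u_0}{2u_0^k}.$$
For large $u_0$ these masses are positive. The resulting measure $E'$ has $m_k(E')=3\gamma'$, $m_{k+1}(E')=0$ and $|m_l(E')|\le3\gamma'$ for $l<k$.

Choose $q$ for $v_l=-m_l(E')$, so that $|q|\le\gamma$ on $J$. Set $D=(1-\gamma)(E'+q\,G|_J)$. Its moments vanish as required, and $G+D\ge(1-\gamma)\widetilde G_1$. Hence $G+D$ is a probability law within $2\gamma$ of $G_1$. $\square$

**Proof of Theorem 2(iii).** Since $\lambda<\lambda_k(G,\alpha)$, some $G_1\in\mathcal M_k(G)$ has $Q_{G_1}(\lambda)<1-\alpha$. Lemma 3 gives a law $G'=G+D$ with the same strict inequality. Apply Lemma 2 with $j=k+2$ and $s=s_n$, and translate all effects by $\theta_n$. Here $\zeta\to0$, so the right side of (A.6) has a positive limit. $\square$

### A.4 Matched pairs

**Proof of Theorem 4(i).** Condition on the cell labels of all units. The pairs are then independent, each consisting of two independent draws from its cell. Let $\varphi_{tc}$ be the characteristic function of $R(t)$ in cell $c$, and $\nu_c$ the effect law at its center. Before rounding, the means of $\widehat A$ and $\widehat B$ are
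$$A=\frac1N\sum_c\varphi_{1c}\overline{\varphi_{0c}},\qquad B=\frac1N\sum_c|\varphi_{0c}|^2,$$
where the sums run over paired cells. By (A.1), with probability at least $1-\delta$, both estimation errors have norm at most $4c_\delta N^{-1/2}$, rounding included. Work on this event.

We have $|\varphi_{1c}-\varphi_{0c}\varphi_{\nu_c}|\le|\omega|Lb^\beta$. Therefore, for all $\theta$,
$$|\widehat D(\theta)-D(\theta)|\le2\rho',\qquad D(\theta)=\frac1N\sum_c\int|\varphi_{0c}|^2H_{\nu_c,\theta}\,dw .$$

*Coverage.* The identity $1-\cos u=|e^{\mathrm iu}-1|^2/2$ implies
$$H_{\nu_q,\theta}(\omega)\le2H_{\nu_c,\theta}(\omega)+\omega^2W_2^2(\nu_q,\nu_c).$$
The weights $|\varphi_{0c}|^2$ lie in $[0,1]$, so $\int BH_{\nu_q,\theta}\,dw\le2D(\theta)+L^2h^{2\beta}$. Since $0\le H_{\nu,\theta}\le2$, replacing $B$ and $D$ by their estimates costs at most $6\rho'$. Hence $\nu_q\in\mathcal N'$, and coverage follows as in Theorem 1.

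*Length.* Let $\theta$ be the mean of $\nu_q$. Then $D(\theta)\le s^2+L^2h^{2\beta}$, so every $\nu\in\mathcal N'$ satisfies
$$\int BH_{\nu,\theta}\,dw\le2s^2+3L^2h^{2\beta}+12\rho'.$$
Assumption 4 gives $B\ge1/64$ on $[-1/\sigma,1/\sigma]$. The left side is therefore at least $c\int g((u-\theta)/\sigma)\,\nu(du)$. By (A.2), it remains to show that $\rho'\le Cr_n^2$ with probability tending to one.

Since $nb^d\le1$, each cell contains two or more units with probability at least $c(nb^d)^2$. Thus
$$\mathbb EN\ge cn^2h^db^d=c\min\{n^2r_n^{3d/\beta},\,nr_n^{d/\beta}\}\ge cr_n^{-4}.$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\mathrm{Var}\,N\le\mathbb EN$. Chebyshev's inequality and $b^\beta\le r_n^2$ complete the proof. $\square$

**Proof of Theorem 4(ii).** Rescale outcomes so that $\sigma=5$. Write $r=r_n$, and now set $h=r^{1/\beta}$, $b=r^{2/\beta}$ and $J=\lceil1/r\rceil+1$. For a small constant $\zeta$, define
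$$a(z)=\zeta(r-|z-z_q|^\beta)_+,\qquad\kappa(z)=a(z)/J\le\zeta r^2 .$$
We construct two priors on $\mathcal Q_2$ under which an isolated observation has exactly the same law.

*A random field.* Let $U_v$, $v\in b\mathbb Z^d$, be independent and uniform on $[0,1]$. Set
$$\Theta(z)=\sum_v\min\{1,(2-2|z-v|/b)_+\}\,U_v,\qquad V(z)=4\,\mathrm{dist}(\Theta(z),\mathbb Z)-1 .$$
At every $z$ some coefficient equals one, so $V(z)$ is uniform on $[-1,1]$. The field is $(C/b)$-Lipschitz. Its restrictions to sets more than $2b$ apart depend on disjoint collections of the $U_v$.

*The baseline.* Let $f$ be the standard logistic density and $\phi$ the standard normal density. Fix $z$, and abbreviate $a=a(z)$ and $\kappa=\kappa(z)$. Let $\mathsf U_\kappa$ and $\mathsf T_\kappa$ be the uniform and triangular laws on $[-\kappa,\kappa]$. Let $\mathsf F$ be the law of $\kappa(I-I')$, where $I,I'$ are independent and uniform on $\{0,\dots,J-1\}$. Then $\mathsf T_a=\mathsf T_\kappa*\mathsf F$. Put
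$$\chi_z=-Ja\,f'*\mathsf U_\kappa*\mathsf F .$$
This function has integral zero. Since $|f'|\le f$, we have $|\chi_z|\le Jae^af\le f/2$ for small $\zeta$. Under both priors, the baseline density at $z$ is
$$\{f+\mathrm{sign}(V(z))\chi_z\}*\phi .$$
Its mass outside $[-5,5]$ is at most $\frac32\int_{|u|>3}f+\int_{|u|>2}\phi<1/4$, so Assumption 4 holds.

*The effects.* Under the first prior, $\tau=\kappa(Z)V(Z)$. Under the second, $\tau=\kappa(Z)V'+a(Z)S$, where $V'$ is uniform on $[-1,1]$ and $S$ is a fair sign, both drawn independently for each unit.

The function $a$ is $\beta$-Hölder with constant $\zeta$, and
$$\zeta r^2\min\{2,C|z-z'|/b\}\le C\zeta|z-z'|^\beta .$$
Both families of effect laws are therefore $\beta$-Hölder in $W_2$ with constant $C\zeta$. For small $\zeta$, both priors are supported on $\mathcal Q_2$.

*One observation.* The control laws agree by construction. For a treated unit at $z$, omit the common convolution with $\phi$. Averaging over $V(z)$ under the first prior gives the density
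$$f*\mathsf U_\kappa+\frac12\int_0^1\{\chi_z(\cdot-\kappa v)-\chi_z(\cdot+\kappa v)\}\,dv=f*\mathsf U_\kappa-\frac\kappa2\chi_z'*\mathsf T_\kappa=f*\mathsf U_\kappa+\frac{a^2}2f''*\mathsf U_\kappa*\mathsf T_a .$$
Under the second prior the density is $\frac12\{\psi(\cdot-a)+\psi(\cdot+a)\}$, with $\psi=f*\mathsf U_\kappa$. This equals $\psi+\frac{a^2}2\psi''*\mathsf T_a$, which is the same density.

*The sample.* Condition on all $(Z_i,T_i)$. Call a unit isolated if no other unit lies within $2b$. Under either mixture, the outcomes of isolated units are mutually independent and independent of the rest. By the previous step, they contribute nothing to the Hellinger distance.

Given the field, the outcomes are independent. The two outcome laws of a unit coincide when $|Z_i-z_q|>h$. Otherwise their squared Hellinger distance is at most $C(\kappa^2+a^4)\le C\zeta^2r^4$. To see this, compare each with the law under a zero effect, and use the fact that convolution contracts Hellinger distance. A shift of $\phi$ by at most $\kappa$ costs $O(\kappa^2)$, and adding $aS$ to a standard normal variable has $\chi^2$-divergence $\cosh(a^2)-1$.

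The expected number of nonisolated units within $h$ of $z_q$ is at most $C\min\{nh^d,n^2h^db^d\}$. By joint convexity and subadditivity over products, the squared Hellinger distance between the two mixtures is at most
$$C\zeta^2\min\{nr^{4+d/\beta},\,n^2r^{4+3d/\beta}\}=C\zeta^2 .$$

*Conclusion.* Under the second prior, an interval of length $\zeta r/2$ has $\nu_q$-mass at most $1/2$. By (3.1), a valid interval is longer than this with probability at least $1/2-\alpha$. Under the first mixture, the same event has probability at least $1/2-\alpha-C\zeta$. Choose $\zeta$ so that this is at least $(1-2\alpha)/4$. Some realization of the first prior then has the required property. $\square$
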